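# Obtaining metric fair ML models from Sensitive Subspace Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitive Subspace Robustness (SenSR) replaces the Lipschitz condition that defines individual fairness with a Wasserstein audit. We ask which Lipschitz constant an audit budget $\epsilon$ buys. For every strictly proper loss, we give a convex program that turns an audited model into one whose outputs obey a Lipschitz-type bound at *every* pair of inputs, and which does at least as well in an audit with three quarters of the budget. We then find the exact worst-case Lipschitz constant of the predictions that SenSR determines when it trains over all models. For the cross-entropy loss with $K$ classes, in total variation and in dimension at least $K-1$, it is $\sqrt{\kappa_K/(2\epsilon)}$, where $\kappa_2=\frac12$ and $\kappa_K=\frac{(K-1)^2}{K(K-2)}\log(K-1)$ for $K\ge3$. As $K\to\infty$, no strictly proper loss improves on this by more than a factor $1-o(1)$.

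## 1 Introduction

When a machine learning (ML) model screens resumes or approves loans, an applicant may reasonably expect to be treated like comparable applicants. Dwork et al. (2012) formalize this expectation as *metric fairness*: a model $h$ that outputs class probabilities should satisfy

$$\|h(x)-h(x')\|\le L\,d_x(x,x')\quad\text{for all }x,x', \tag{1}$$

where the fair metric $d_x$ says which inputs are comparable. The condition protects every individual, which also makes it hard to check and to enforce.

Yurochkin, Bower & Sun (2020) propose a tractable substitute. An auditor moves the data, at an average squared cost of at most $\epsilon$ in the fair metric, and tries to increase the loss. Their training method, SenSR, minimizes the loss that the auditor can reach. They compare this notion with (1) informally, but prove no implication between the two. The audit appears much weaker. It looks at losses instead of outputs, at an average instead of every pair, and at one scale instead of all scales.

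In this paper, we show that the audit nevertheless yields (1). The audited model itself may be discontinuous, but the numbers computed during the audit define a repaired model that is metric fair. For SenSR, the resulting constant is $L=\Lambda/\sqrt\epsilon$, and we determine the best $\Lambda$ for every strictly proper loss. It depends strongly on the loss. With $K$ classes, $\Lambda$ is about $\sqrt{(\log K)/2}$ for cross-entropy and about $\sqrt K/2$ for the Brier loss. Cross-entropy is asymptotically the best possible choice.

Section 2 sets up the question and describes the repair. Section 3 states the results, and Section 4 works out examples. All proofs are in Appendix A.

## 2 Metric fairness through (distributional) robustness

### 2.1 Fair metrics and proper losses

The input space is $\mathcal X=\mathbb R^d$, and there are $K\ge2$ labels. A model is a Borel map from $\mathcal X$ to the probability simplex $\Delta_K$. As in Yurochkin et al. (2020), the fair metric comes from a positive semidefinite matrix $\Sigma$, whose kernel is the sensitive subspace. We write

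$$\langle x,x'\rangle=x^T\Sigma x',\qquad |x|^2=\langle x,x\rangle,\qquad d_x(x,x')=|x-x'|,\qquad r=\operatorname{rank}\Sigma\ge1 .$$

The data are a distribution $P=\sum_{i=1}^n\pi_i\delta_{z_i}$, where $z_i=(x_i,y_i)$ and $\pi_i>0$. The fair Wasserstein distance $W$ is the optimal transport cost when moving $x$ to $x'$ costs $|x-x'|^2$ and labels cannot change.

Let $\ell(q,y)$ be the loss of the prediction $q\in\Delta_K$ on label $y$. For $p\in\Delta_K$, put $\ell(q,p)=\sum_yp_y\ell(q,y)$, with $0\cdot\infty=0$. We assume throughout:

- **(A1)** $\ell(\cdot,y):\Delta_K\to[0,\infty]$ is continuous, and it is finite wherever $q_y>0$;
- **(A2)** the loss is strictly proper: $\ell(q,p)>\ell(p,p)$ whenever $q\ne p$.

Examples are the cross-entropy loss $-\log q_y$ and the Brier loss $\|q-\mathbf e_y\|_2^2$. The entropy, divergence and symmetrized divergence of the loss are

$$H(p)=\ell(p,p),\qquad D(p,q)=\ell(q,p)-H(p),\qquad J(p,q)=D(p,q)+D(q,p).$$

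We compare outputs in an arbitrary norm $\|\cdot\|$ on $\mathbb R^K$. The main case is total variation, $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. Let $\sigma\ge0$ be the largest number such that

$$H(tp+(1-t)q)\ge tH(p)+(1-t)H(q)+\tfrac\sigma2t(1-t)\|p-q\|^2 \tag{2}$$

for all $p,q\in\Delta_K$ and $t\in[0,1]$. Then $J(p,q)\ge\sigma\|p-q\|^2$. For cross-entropy and total variation, $\sigma=4$ (see Appendix A.1).

### 2.2 What the audit determines

The value of the audit with budget $\epsilon>0$ is $R_\epsilon(h)=\sup_{Q:W(Q,P)\le\epsilon}\mathbb E_Q\,\ell(h(X),Y)$. When it is finite, it has the standard dual form

$$R_\epsilon(h)=\min_{\lambda\ge0}\Big\{\lambda\epsilon+\sum_i\pi_i\ell^c_\lambda(z_i,h)\Big\},\qquad \ell^c_\lambda(z_i,h)=\sup_{x}\big\{\ell(h(x),y_i)-\lambda|x-x_i|^2\big\}. \tag{3}$$

Thus an audit returns a *multiplier* $\lambda$ that attains the minimum and *scores* $a_i=\ell_\lambda^c(z_i,h)$. Yurochkin et al. use the *gap* $\Gamma=R_\epsilon(h)-\mathbb E_P\,\ell(h(X),Y)$ as a certificate of fairness.

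A *SenSR solution* is a minimizer of $R_\epsilon$ over all models. We leave the model class unrestricted so that any regularity we find comes from the training objective. Solutions exist, but they need not be unique, and some may be discontinuous (Section 4.1). We therefore separate the predictions that the objective forces from those it leaves free.

**Definition 2.1 (fairness constant).** Given $P$ and $\epsilon$, an input $x$ is *pinned* if all SenSR solutions have the same value $h^*(x)$ there. The *fairness constant* $\Lambda\in[0,\infty]$ of the loss is the smallest number such that

$$\|h^*(x)-h^*(x')\|\le\frac{\Lambda}{\sqrt\epsilon}\,|x-x'|$$

for all $P$, all $\epsilon>0$ and all pinned $x,x'$.

No way of choosing among SenSR solutions can guarantee (1) with a constant below $\Lambda/\sqrt\epsilon$. We ask what $\Lambda$ is, and whether the same constant can be achieved at all inputs.

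### 2.3 Repairing an audited model

For weights $w\in\Delta_n$ on the data points, define the mean, variance and label distribution

$$\bar x_w=\sum_iw_ix_i,\qquad v(w)=\sum_iw_i|x_i-\bar x_w|^2,\qquad p_w=\sum_iw_i\mathbf e_{y_i}.$$

Given $a\in\mathbb R^n$ and $\lambda\ge0$, put $c_i(x)=a_i+\lambda|x-x_i|^2$.

> **Algorithm 1** (repair)
>
> **Require:** scores $a$, multiplier $\lambda$, parameter $\eta\ge0$ (default $\eta=1$), query $x$
>
> 1. Find $w\in\arg\min_{w\in\Delta_n}\ \sum_iw_ic_i(x)+\eta\lambda|\bar x_w-x|^2-H(p_w)$.
> 2. Return $g_\eta(x)=p_w$.

Step 1 is a convex program, and $p_w$ is unique because $H$ is strictly concave. The prediction is a weighted vote among the data points. The middle term asks the voters to be centered on the query, and it is what makes $g_\eta$ metric fair.

For cross-entropy there is also a repair in closed form:

$$f_y(x)=\max_{i:y_i=y}\exp(-c_i(x)),\qquad \hat g_y(x)=f_y(x)+\frac{1-\sum_kf_k(x)}{K}, \tag{4}$$

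where an empty maximum is $0$.

We call $(a,\lambda)$ *valid* if

$$\Theta(w):=a^Tw+\lambda v(w)-H(p_w)\ge0\quad\text{for all }w\in\Delta_n. \tag{5}$$

The scores of any model are valid whenever they are finite. To see this, average the inequalities $\ell(h(\bar x_w),y_i)\le c_i(\bar x_w)$ with weights $w$ and use (A2).

**Related work.** Work on individual fairness has mostly relaxed (1). Rothblum & Yona (2018) allow a small fraction of violating pairs. Yurochkin & Sun (2021) regard the loss-based notion of SenSR as the weaker one, introduce an output-based variant, and show that their variant controls most inputs at one scale. Wicker et al. (2023) certify distributional individual fairness of neural networks. Petersen et al. (2021) post-process predictions on a similarity graph.

The link between Wasserstein robustness and regularization is well known. A linear transport cost corresponds to a Lipschitz penalty (Shafieezadeh-Abadeh et al., 2019). The quadratic cost of SenSR corresponds, for small budgets, only to a mean-square gradient penalty at the data (Gao et al., 2024).

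The dual of robust training over all models is a maximum conditional entropy problem (Wang et al., 2021). García Trillos & García Trillos (2025) derive it for convex losses and general costs. Condition (5) and Lemma A.1 are finite versions of this duality, and for cross-entropy $g_0$ is their softmax classifier. They observe that it is Lipschitz when the cost is linear. For the quadratic cost, its Lipschitz constant is not bounded in terms of $\lambda$ (Section 4.1).

The closest mathematical precedent is Kramkov & Sîrbu (2024), who study a martingale transport problem whose dual solutions are graphs of Lipschitz maps. Translated to our setting, their Theorem 2.5 gives a Lipschitz minimizer for the Brier loss at a fixed $\lambda$. Their argument uses the quadratic form of that loss. Our results cover all strictly proper losses and give the sharp dependence on the budget and on the number of classes. The proof of Proposition 3.1(i) is a monotonicity argument in the style of Minty (1962).

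## 3 SenSR yields metric fair ML models

We begin with the repair. Put $\rho_\eta=(1+\eta)^2/(1+2\eta)$, so that $\rho_1=4/3$ and $\rho_\eta\le1+\eta^2$.

**Proposition 3.1 (repair).** *Let $a\in\mathbb R^n$ and $\lambda\ge0$.*

*(i) For $\eta>0$ and all $x,x'$,*
$$J(g_\eta(x),g_\eta(x'))\le\frac{(1+\eta)^2}{2\eta}\,\lambda\,|x-x'|^2 .$$

*(ii) If $(a,\lambda)$ is valid, then $\ell^c_{\rho_\eta\lambda}(z_i,g_\eta)\le a_i$ for all $i$ and all $\eta\ge0$.*

*(iii) If $(a,\lambda)$ is valid and the loss is cross-entropy, then $\hat g$ is a model, $\ell^c_\lambda(z_i,\hat g)\le a_i$ for all $i$, and*
$$\|\hat g(x)-\hat g(x')\|_{\rm TV}\le\sqrt{2\lambda/e}\,|x-x'|\quad\text{for all }x,x'.$$

None of the constants depends on the dimension, the sample size, the diameter of the data or the number of classes. Part (i) holds for arbitrary scores, so it remains true when the audit is solved inexactly.

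One consequence is that the gap, an average over the data, certifies fairness of the repaired model at all pairs of inputs. The audited model may be any model, such as a trained neural network.

**Proposition 3.2 (certificate).** *Let $R_\epsilon(h)<\infty$, let $\Gamma$ be the gap of $h$, and let $(a,\lambda)$ be the output of its audit. Then $R_{\epsilon/\rho_\eta}(g_\eta)\le R_\epsilon(h)$ for every $\eta\ge0$. For $\eta=1$,*

$$R_{3\epsilon/4}(g_1)\le R_\epsilon(h)\qquad\text{and}\qquad J(g_1(x),g_1(x'))\le\frac{2\Gamma}{\epsilon}\,|x-x'|^2\quad\text{for all }x,x'.$$

*For cross-entropy, $R_\epsilon(\hat g)\le R_\epsilon(h)$, and $\hat g$ is $\sqrt{2\Gamma/(e\epsilon)}$-Lipschitz in total variation.*

*If $\sigma>0$, there is also a $\sqrt{2\lambda/\sigma}$-Lipschitz model $g$ with $\ell^c_{4\lambda/3}(z,g)\le\ell^c_\lambda(z,h)$ at every $z\in\mathcal X\times[K]$.*

The accuracy guarantees for $g_\eta$ and $\hat g$ concern the audit data. The last statement covers every population at once, but it only asserts existence.

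We turn to the fairness constant. Let $\kappa$ be the supremum of $\lambda\epsilon$ over all $P$, all $\epsilon>0$ and all multipliers $\lambda$ of SenSR solutions. We will see that $0<\kappa\le\max H$.

**Proposition 3.3 (the fairness constant).** *For every loss satisfying A1–A2 and every norm,*

$$\Lambda=\sqrt{2\kappa/\sigma},$$

*with $\Lambda=\infty$ if $\sigma=0$. The repair $g_1$ of any SenSR solution agrees with that solution at all pinned inputs. If $\sigma>0$, it is $(\Lambda/\sqrt\epsilon)$-Lipschitz on all of $\mathcal X$.*

Thus the repair extends the forced predictions to the whole input space with no loss in the worst-case constant. For cross-entropy we can compute this constant. Define

$$\kappa_2=\frac12,\qquad \kappa_K=\frac{(K-1)^2}{K(K-2)}\log(K-1)\quad(K\ge3).$$

**Proposition 3.4 (cross-entropy).** *For the cross-entropy loss and total variation,*

$$\Lambda=\sqrt{\kappa_K/2}\qquad\text{whenever }r\ge K-1 .$$

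*For every $r$,*
$$\tfrac14\min\{r,\lfloor\log_2K\rfloor\}\le\Lambda^2\le\tfrac14\min\{r,2\kappa_K\}.$$

*For all $P$ and $\epsilon$, some SenSR solution is $\frac2{\sqrt e}\cdot\frac{\Lambda}{\sqrt\epsilon}$-Lipschitz on all of $\mathcal X$.*

Since $2/\sqrt e<1.22$, adding the constraint (1) with $L=1.22\,\Lambda/\sqrt\epsilon$ does not change the optimal value of SenSR. The product $\lambda\epsilon$ is largest when the classes sit at the vertices of a regular simplex. There $2\lambda$ is the critical inverse temperature of the Curie–Weiss–Potts model (Ellis & Wang, 1990), which explains the form of $\kappa_K$.

Finally, a different loss cannot make SenSR substantially fairer.

**Proposition 3.5 (cross-entropy is asymptotically the fairest loss).** *Use total variation, and let $r\ge K-1$. As $K\to\infty$, uniformly over all losses satisfying A1–A2,*

$$\Lambda\ge(1-o(1))\sqrt{\tfrac12\log K}.$$

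Cross-entropy attains this bound because $\kappa_K/\log K\to1$. The competing losses need not be convex, smooth or symmetric in the labels.

## 4 Worked examples

### 4.1 Two individuals

Take cross-entropy, $\mathcal X=\mathbb R$, and two equally weighted points $\pm M$ with different labels. Fix $\lambda$ with $2\lambda M^2>1$, and let $m_*>0$ solve $m_*=\tanh(2\lambda M^2m_*)$. For equal scores, $\Theta$ is minimized exactly at the two weight vectors with $\bar x_w=\pm Mm_*$. Choose the common score so that this minimum is $0$.

By Appendix A.3, $\lambda$ is then a multiplier of a SenSR solution for $\epsilon=M^2(1-m_*^2)$, and the only pinned inputs are $\pm Mm_*$. At any other input, some solution is discontinuous. So even an exact SenSR solution may violate (1).

Algorithm 1 gives the right-hand label the probability $(1+m)/2$, where

$$\operatorname{artanh}m+2\eta\lambda M^2m=2(1+\eta)\lambda Mx .$$

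For the softmax solution $g_0$, the largest slope of this probability is $\lambda M$, which is unbounded in $M$. For $g_1$ it is

$$\frac{2\lambda M}{1+2\lambda M^2}\le\sqrt{\lambda/2}.$$

### 4.2 Cross-entropy and the Brier loss

For the Brier loss, $H(p)=1-\|p\|_2^2$. When $K$ is even, Cauchy–Schwarz gives $\sigma=8/K$ in total variation. When $r\ge K-1$, the bound $\kappa\le\max H=1-1/K$ is attained: take $K$ equally weighted points with distinct labels at mutual distance $\sqrt2$, with $a=0$, $\lambda=1$ and $\epsilon=1-1/K$. Hence $\Lambda=\sqrt{K-1}/2$.

| $K$ | 2 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $\Lambda$ for cross-entropy | 0.50 | 0.79 | 1.05 | 1.52 | 1.86 |
| $\Lambda$ for Brier | 0.50 | 0.87 | 1.50 | 4.97 | 15.80 |

With two classes, both losses give $L=1/(2\sqrt\epsilon)$. The budgets $0.1$ and $10^{-3}$ used by Yurochkin et al. (2020) correspond to $L\approx1.58$ and $L\approx15.8$.

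## 5 Summary

A Wasserstein fairness audit contains enough information to build a model that is metric fair in the sense of Dwork et al. For SenSR over all models, the sharp Lipschitz constant is $\sqrt{2\kappa/(\sigma\epsilon)}$. We computed it for cross-entropy and showed that this loss is asymptotically optimal.

The sharp constant is attained on all of $\mathcal X$ at the price of a quarter of the budget. If no budget may be given up, we determine the best constant for cross-entropy only within a factor $2/\sqrt e$. For a general loss with $\sigma>0$, the budget given up can be made arbitrarily small at the price of a larger constant. We do not know whether it can always be zero.

## References

- C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. *ITCS*, 2012.
- R. S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Processes and their Applications*, 35, 1990.
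- R. Gao, X. Chen, and A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, 72, 2024.
- C. A. García Trillos and N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- D. Kramkov and M. Sîrbu. Backward martingale transport and Fitzpatrick functions in pseudo-Euclidean spaces. *Annals of Applied Probability*, 34, 2024. arXiv:2209.04664.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.
- E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Transactions on Information Theory*, 51, 2005.
- F. Petersen, D. Mukherjee, Y. Sun, and M. Yurochkin. Post-processing for individual fairness. *NeurIPS*, 2021.
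- G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.
- H. P. Rosenthal. On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Mathematica*, 37, 1970.
- G. N. Rothblum and G. Yona. Probably approximately metric-fair learning. *ICML*, 2018.
- S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani. Regularization via mass transportation. *Journal of Machine Learning Research*, 20, 2019.
- Y. Wang, S. Aeron, A. S. Rakin, T. Koike-Akino, and P. Moulin. Robust machine learning via privacy/rate-distortion theory. *ISIT*, 2021. arXiv:2007.11693.
- M. Wicker, V. Piratla, and A. Weller. Certification of distributional individual fairness. *NeurIPS*, 2023.
- M. Yurochkin, A. Bower, and Y. Sun. Training individually fair ML models with Sensitive Subspace Robustness. *ICLR*, 2020. arXiv:1907.00020.
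- M. Yurochkin and Y. Sun. SenSeI: Sensitive set invariance for enforcing individual fairness. *ICLR*, 2021.

## A Proofs

### A.1 Standard facts

**The entropy.** By A1, $H$ is finite and non-negative. For $p_t=(1-t)p+tp'$ with $0<t<1$,

$$H(p_t)=(1-t)\ell(p_t,p)+t\ell(p_t,p').$$

By A2, $H$ is therefore strictly concave. The same identity gives $H(p_t)\ge(1-t)H(p)+t\ell(p_t,p')$, so A1 yields

$$\liminf_{t\downarrow0}\frac{H(p_t)-H(p)}{t}\ge\ell(p,p')-H(p). \tag{6}$$

The function $H$ is also continuous. It is lower semicontinuous because each term $p_y\ell(p,y)$ is. It is upper semicontinuous because it is the infimum of the finite linear functions $\ell(q,\cdot)$ over $q$ with positive coordinates.

**The modulus $\sigma$.** The left side of (2) is at most $t\ell(q,p)+(1-t)H(q)$. Letting $t\downarrow0$ gives $D(p,q)\ge\frac\sigma2\|p-q\|^2$, and so $J(p,q)\ge\sigma\|p-q\|^2$.

For cross-entropy, the second derivative of $-H$ in direction $\zeta$ is $\sum_y\zeta_y^2/p_y\ge\|\zeta\|_1^2=4\|\zeta\|_{\rm TV}^2$. Equality holds at $p=(\frac12,\frac12,0,\dots)$ and $\zeta=(1,-1,0,\dots)$. Hence $\sigma=4$.

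**The dual form (3).** Optimizing the destination of each data point separately gives, for every $\lambda\ge0$,

$$\sup_{\epsilon'\ge0}\{R_{\epsilon'}(h)-\lambda\epsilon'\}=\sum_i\pi_i\ell^c_\lambda(z_i,h).$$

This proves "$\le$" in (3). The function $\epsilon'\mapsto R_{\epsilon'}(h)$ is concave, non-negative and non-decreasing. If it is finite at $\epsilon$, it has a supergradient $\lambda\ge0$ there, and this $\lambda$ gives equality.

### A.2 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The objective of Algorithm 1 is jointly continuous and its output is unique, so $g_\eta$ is continuous for every $\eta\ge0$. By the bias–variance identity, the objective equals

$$\Theta(w)+(1+\eta)\lambda|\bar x_w-x|^2. \tag{7}$$

Let $w$ be a minimizer at $x$. Moving from $w$ toward any $w'\in\Delta_n$ and using (6), we get

$$\ell(p_w,p_{w'})-H(p_w)\le\sum_i(w_i'-w_i)c_i(x)+2\eta\lambda\langle\bar x_w-x,\ \bar x_{w'}-\bar x_w\rangle. \tag{8}$$

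(i) Let $w'$ be a minimizer at $x'$, and put $\xi=\bar x_{w'}-\bar x_w$. Add (8) to the same inequality with $(x,w)$ and $(x',w')$ exchanged. The left sides sum to $J(p_w,p_{w'})$. Since

$$\sum_i(w_i'-w_i)\big(c_i(x)-c_i(x')\big)=2\lambda\langle\xi,x'-x\rangle,$$

we obtain

$$J(p_w,p_{w'})\le2\lambda\big[(1+\eta)\langle\xi,x'-x\rangle-\eta|\xi|^2\big]\le\frac{(1+\eta)^2}{2\eta}\lambda|x-x'|^2 .$$

(ii) Take $w'=\mathbf e_i$ in (8), and put $b=\bar x_w-x$. Since $\sum_jw_jc_j(x)-H(p_w)=\Theta(w)+\lambda|b|^2$,

$$\ell(g_\eta(x),y_i)\le c_i(x)-\Theta(w)+\lambda\big[2\eta\langle b,x_i-x\rangle-(1+2\eta)|b|^2\big]. \tag{9}$$

By validity, $\Theta(w)\ge0$. The bracket is at most $\frac{\eta^2}{1+2\eta}|x-x_i|^2$. Hence $\ell(g_\eta(x),y_i)\le a_i+\rho_\eta\lambda|x-x_i|^2$ for all $x$, which is the claim.

(iii) Part (ii) with $\eta=0$ shows that $f(x)\le g_0(x)$ coordinatewise. So $\sum_yf_y\le1$, and $\hat g$ is a model with $\hat g\ge f$. This gives $\ell^c_\lambda(z_i,\hat g)\le a_i$.

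For $A\subset[K]$, let $f_A=\sum_{y\in A}f_y$. With $\zeta=f(x)-f(x')$,

$$\|\hat g(x)-\hat g(x')\|_{\rm TV}\le\tfrac12\Big(\|\zeta\|_1+\Big|\sum_y\zeta_y\Big|\Big)=\max_A|f_A(x)-f_A(x')| .$$

It remains to bound each difference. We may assume that $\lambda>0$, $|x-x'|>0$ and $f_A\not\equiv0$. Restrict $\psi=-\log f_A\ge0$ to the line through $x$ and $x'$, parametrized by $t$ at unit speed. Each $\log f_y+\lambda t^2$ with $f_y\not\equiv0$ is a maximum of affine functions of $t$. Log-sum-exp is convex and increasing, so $\psi(t)-\lambda t^2$ is concave.

At a point of differentiability, it follows that $0\le\psi(t)+s\psi'(t)+\lambda s^2$ for all $s\in\mathbb R$. Thus $\psi'^2\le4\lambda\psi$, and almost everywhere

$$|f_A'|\le2\sqrt{\lambda\psi}\,e^{-\psi}\le\sqrt{2\lambda/e}.$$

Since $f_A$ is locally Lipschitz, integrating along the line finishes the proof. ∎

*Proof of Proposition 3.2.* We have $R_\epsilon(h)=\lambda\epsilon+a^T\pi$ and $a_i\ge\ell(h(x_i),y_i)$, so $\lambda\le\Gamma/\epsilon$. The Lipschitz bounds now follow from Proposition 3.1. By (3) and Proposition 3.1(ii),

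$$R_{\epsilon/\rho_\eta}(g_\eta)\le\rho_\eta\lambda\cdot\frac{\epsilon}{\rho_\eta}+a^T\pi=R_\epsilon(h).$$

The bound for $\hat g$ follows in the same way from part (iii).

For the last statement, only points $z$ with $\ell_\lambda^c(z,h)<\infty$ impose a constraint. For any finite set of them, Proposition 3.1 with $\eta=1$ gives a $\sqrt{2\lambda/\sigma}$-Lipschitz model that meets their constraints. By A1, each constraint is closed under pointwise convergence, and so is the Lipschitz condition. The product space $\Delta_K^{\mathcal X}$ is compact, so one model meets all the constraints. ∎

### A.3 Proof of Proposition 3.3

A *pooling* of $P$ is a random vector $w\in\Delta_n$ with finitely many values, called atoms, and with mean $\pi$. Its *cost* is $\mathbb Ev(w)$. It describes an auditor who splits the data into groups and moves each group to its mean. Let

$$V(\epsilon)=\max\{\mathbb EH(p_w):\ w\text{ is a pooling of cost at most }\epsilon\}.$$

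The convex hull of $\{(w,v(w),H(p_w)):w\in\Delta_n\}$ is compact, so the maximum is attained. By Carathéodory's theorem, $n+2$ atoms suffice to realize any point of this hull.

For a valid pair $(a,\lambda)$ and any pooling, (5) gives

$$\mathbb EH(p_w)\le a^T\pi+\lambda\,\mathbb Ev(w). \tag{10}$$

Call a valid pair *optimal* if $a^T\pi+\lambda\epsilon=V(\epsilon)$.

**Lemma A.1.** *Let $\epsilon>0$.*

*(a) An optimal pair exists, and $\min_hR_\epsilon(h)=V(\epsilon)$. The audit of a SenSR solution returns an optimal pair. Conversely, for an optimal pair $(a,\lambda)$, the model $g_0$ is a SenSR solution with multiplier $\lambda$.*

*(b) For an optimal pair, $V(\epsilon')\le V(\epsilon)+\lambda(\epsilon'-\epsilon)$ for all $\epsilon'\ge0$.*

*(c) For an optimal pair and a pooling that attains $V(\epsilon)$, we have $\lambda\epsilon=\lambda\mathbb Ev(w)$. Every atom $w$ satisfies $\Theta(w)=0$, and $\bar x_w$ is pinned with $h^*(\bar x_w)=p_w$.*

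*Proof.* Take a pooling that attains $V(\epsilon)$. The distribution $Q=\mathbb E[\delta_{\bar x_w}\otimes p_w]$ satisfies $W(Q,P)\le\mathbb Ev(w)\le\epsilon$. So for every model $h$,

$$R_\epsilon(h)\ge\mathbb E\,\ell(h(\bar x_w),p_w)=V(\epsilon)+\mathbb E\,D(p_w,h(\bar x_w)). \tag{11}$$

Now regard $V$ as a function of both the weights and the budget. It is finite, non-negative and concave on $\Delta_n\times[0,\infty)$. The point $(\pi,\epsilon)$ is in the relative interior, so there is an affine majorant $(w,\epsilon')\mapsto a^Tw+\lambda\epsilon'$ that touches $V$ there. Since $V\ge0$, we have $\lambda\ge0$. The pair is valid because

$$H(p_w)\le V(w,v(w))\le a^Tw+\lambda v(w).$$

So it is optimal. For any optimal pair, Proposition 3.1(ii) and (3) give $R_\epsilon(g_0)\le a^T\pi+\lambda\epsilon=V(\epsilon)$. Together with (11), this proves (a).

Part (b) follows from (10). The first two claims in (c) follow from the case of equality in (10). The last follows from (11) and A2. ∎

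Validity at the vertices of $\Delta_n$ gives $a\ge0$, so $\kappa\le\max H$. To see that $\kappa>0$, take two points at positive distance with different labels. By compactness, $V(\epsilon)\to V(0)$ as $\epsilon\downarrow0$. By strict concavity of $H$, we have $V(0)<V(\epsilon')$ for large $\epsilon'$. Lemma A.1(b) then forces $\lambda>0$ for small $\epsilon$.

**Upper bound.** Let $(a,\lambda)$ be an optimal pair, and let

$$s(x)=\min_w\{\Theta(w)+\lambda|\bar x_w-x|^2\}\ge0 .$$

Inequality (9) with $\eta=0$ reads $\ell(g_0(x),y_i)\le c_i(x)-s(x)$. If $s(x)>0$, then by A1 we may change $g_0$ slightly at the single input $x$ and keep all these losses below $c_i(x)$. By (3), the result is another SenSR solution, so $x$ is not pinned.

At a pinned $x$, therefore, some $w$ has $\Theta(w)=\lambda|\bar x_w-x|^2=0$. This $w$ minimizes (7) for every $\eta$, so $g_1(x)=g_0(x)=h^*(x)$. By Proposition 3.1(i), for all $x,x'$,

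$$\sigma\|g_1(x)-g_1(x')\|^2\le2\lambda|x-x'|^2\le\frac{2\kappa}{\epsilon}|x-x'|^2 .$$

This proves $\Lambda^2\le2\kappa/\sigma$. With the lower bound below, it also proves the claims about $g_1$.

**Lower bound.** We combine two data sets. The first makes $\lambda\epsilon$ large, and the second forces a steep change in the prediction.

Take $P_1$ and $\epsilon_1$ with an optimal pair whose multiplier $\lambda_1$ is positive. Fix $\lambda\in(0,\lambda_1)$, $\sigma'>\sigma$ and $\tau\in(0,1)$. The *profit* of a pooling is $\mathbb E[H(p_w)-\lambda v(w)]$, and a *best* pooling is one with maximal profit. A best pooling of cost $\epsilon$ attains $V(\epsilon)$.

*Step 1: every best pooling of $P_1$ costs at least $\epsilon_1$.* A profit of at least $V(\epsilon_1)-\lambda\epsilon_1$ is attainable. By Lemma A.1(b), a pooling of cost $\epsilon'<\epsilon_1$ has profit at most

$$V(\epsilon_1)-\lambda\epsilon_1-(\lambda_1-\lambda)(\epsilon_1-\epsilon'),$$

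which is smaller.

*Step 2: the second data set.* Choose $p,q,t$ for which (2) fails with $\sigma'$ in place of $\sigma$, and let $\pi'=tp+(1-t)q$. Choose $\theta\in\mathbb R^K$ such that $|\theta^T\zeta|\le\|\zeta\|$ for all $\zeta$, with equality at $\zeta=p-q$. Fix $\xi\in\mathcal X$ with $|\xi|=1$.

For each label $y$ with $\pi'_y>0$, let $P_2$ have one point with that label, with weight $\pi_y'$, at $\sqrt{\sigma'/(2\lambda)}\,\theta_y\xi$. We may identify $w$ with $p_w$, and then

$$|\bar x_w-\bar x_{w'}|\le\sqrt{\sigma'/(2\lambda)}\,\|w-w'\|, \tag{12}$$

with equality for the pair $p,q$. Consequently,

$$\lambda\big[v(\pi')-tv(p)-(1-t)v(q)\big]=\tfrac{\sigma'}2t(1-t)\|p-q\|^2 .$$

Since (2) fails, the pooling with atoms $p$ and $q$ has a larger profit than the constant pooling $\pi'$. So every best pooling of $P_2$ has at least two atoms.

*Step 3: placing the data sets far apart.* Let $P^T$ be the mixture, with weights $1-\tau$ and $\tau$, of $P_1$ and the translate of $P_2$ by $T\xi$. Let $\mu_T$ be the law of a best pooling of $P^T$ with at most $n+2$ atoms, where $n$ is the total number of points. Let $\epsilon_T$ be its cost.

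The two parts can be pooled separately, so the profit of $\mu_T$ is at least $U=(1-\tau)U_1+\tau U_2$, where $U_j\ge0$ is the best profit for $P_j$. In particular, $\lambda\epsilon_T\le\max H$. Along a sequence $T\to\infty$, the atoms of $\mu_T$ and their probabilities converge. Call the limit law $\mu$.

Recall that $v(w)=\frac12\sum_{i,j}w_iw_j|x_i-x_j|^2$. If $w$ puts weight $\beta$ on the second part, then $v(w)\ge\beta(1-\beta)(T-C)^2$ for large $T$ and a constant $C$. The cost is bounded, so every atom whose probability has a positive limit satisfies

$$\beta(1-\beta)=O(T^{-2}). \tag{13}$$

Hence $\mu=(1-\tau)\mu_1+\tau\mu_2$, where $\mu_j$ is a pooling of $P_j$.

Dropping the pairs $i,j$ that lie in different parts can only decrease $v$, and what remains is a continuous function of $w$ that does not depend on $T$. So the cost of $\mu$ is at most $\liminf\epsilon_T$, and its profit is at least $U$. It follows that $\mu_1$ and $\mu_2$ are both best poolings. By Step 1, $\liminf\epsilon_T\ge(1-\tau)\epsilon_1$.

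By Step 2, $\mu_2$ has two atoms $w\ne w'$. They are limits of atoms $w_T,w'_T$ of $\mu_T$ that satisfy (13), so $|\bar x_{w_T}-\bar x_{w_T'}|\to|\bar x_w-\bar x_{w'}|$. By Lemma A.1(c), the inputs $\bar x_{w_T}$ and $\bar x_{w'_T}$ are pinned for $(P^T,\epsilon_T)$, with predictions $p_{w_T}\to w$ and $p_{w'_T}\to w'$. If $\Lambda<\infty$, then Definition 2.1 and (12) give in the limit

$$\|w-w'\|\le\frac{\Lambda}{\sqrt{(1-\tau)\epsilon_1}}\sqrt{\frac{\sigma'}{2\lambda}}\,\|w-w'\| .$$

Thus $\Lambda^2\ge2(1-\tau)\lambda\epsilon_1/\sigma'$. Let $\tau\downarrow0$, $\lambda\uparrow\lambda_1$ and $\sigma'\downarrow\sigma$, and take the supremum of $\lambda_1\epsilon_1$. ∎

### A.4 Proof of Proposition 3.4

Since $\sigma=4$, we have $\Lambda^2=\kappa/2$. For an optimal pair, Proposition 3.1(iii) shows that $\hat g$ is a SenSR solution with Lipschitz constant at most $\sqrt{2\kappa/(e\epsilon)}=2\Lambda/\sqrt{e\epsilon}$. This proves the last statement. It remains to compute $\kappa$.

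Write $\mathrm{kl}(t,s)$ for the Kullback–Leibler divergence of Bernoulli$(t)$ from Bernoulli$(s)$. Let

$$\phi(s)=\frac{\log((1-s)/s)}{1-2s},\qquad\phi(\tfrac12)=2,$$

so that $\kappa_K=(1-1/K)^2\phi(1/K)$.

**Upper bounds.** By Lemma A.1(c), it is enough to show that $\lambda v(w)\le\min\{r/2,\kappa_K\}$ whenever $(a,\lambda)$ is valid, $\lambda>0$ and $\Theta(w)=0$.

Translate the data so that $\bar x_w=0$, and write $p=p_w$. For $w'$ supported in the support of $w$,

$$\Theta(w')=(\text{a linear function of }w')+\mathrm{KL}(p_{w'}\|p)-\lambda|\bar x_{w'}|^2 .$$

The last two terms vanish at $w$, and so do their first derivatives along this face of $\Delta_n$. The point $w$ is in the relative interior of the face, and $\Theta$ attains its minimum $0$ there. So the linear function vanishes on the face, and for all such $w'$,

$$\lambda|\bar x_{w'}|^2\le\mathrm{KL}(p_{w'}\|p). \tag{14}$$

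*The bound $r/2$.* Take $|\xi|=1$, and let $m=\sum_iw_i\langle\xi,x_i\rangle^2$. For small $t>0$, put $w_i'=w_i(1+t\langle\xi,x_i\rangle)$. Then $|\bar x_{w'}|\ge tm$, while

$$\mathrm{KL}(p_{w'}\|p)\le\mathrm{KL}(w'\|w)=\tfrac12t^2m+o(t^2).$$

By (14), $\lambda m\le\frac12$. Summing over $r$ orthonormal directions gives $\lambda v(w)\le r/2$.

*The bound $\kappa_K$.* Moving weight between two points with the same label does not change the label distribution. By (14), any two such points in the support of $w$ are at distance $0$. So $v(w)=\sum_yp_y|\xi_y|^2$, where $\xi_y$ is the mean of class $y$ under $w$. If only one class is present, then $v(w)=0$.

Otherwise, fix $y$ with $s=p_y\in(0,1)$. Rescale the weights inside class $y$ to have total $t$, and those outside to have total $1-t$. The new mean is $\frac{t-s}{1-s}\xi_y$, so (14) becomes

$$\lambda|\xi_y|^2\frac{(t-s)^2}{(1-s)^2}\le\mathrm{kl}(t,s).$$

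Take $t=1-s$, or let $t\to s$ if $s=\frac12$. This gives $\lambda|\xi_y|^2\le(1-s)^2\phi(s)$. Therefore

$$\lambda v(w)\le\sum_y(1-p_y)\chi(p_y),\qquad \chi(s):=s(1-s)\phi(s)=\int_0^1\Big(\frac ts+\frac{1-t}{1-s}\Big)^{-1}dt,$$

with $\chi(0)=\chi(1)=0$.

The integrand is a weighted harmonic mean of $s$ and $1-s$, so $\chi$ is concave. It is also symmetric about $\frac12$. Hence $\tilde\chi(s)=\chi(\min\{s,\frac12\})$ is a concave, non-decreasing majorant of $\chi$. The function $(1-s)\tilde\chi(s)$ is a product of non-negative concave functions of opposite monotonicity, so it is concave. By Jensen's inequality,

$$\lambda v(w)\le K(1-1/K)\,\chi(1/K)=\kappa_K .$$

**Lower bound for $r\ge K-1$.** Let $u$ be the uniform vector in $\Delta_K$. Place one point of weight $1/K$ and label $y$ at $\mathbf e_y-u$, for each $y$, in an isometric copy of the span of these vectors. Put

$$\epsilon=1-1/K,\qquad\lambda=(1-1/K)\,\phi(1/K),\qquad a_y=\log K-\lambda\epsilon .$$

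Then $\lambda\epsilon=\kappa_K$. The constant pooling shows that $V(\epsilon)=\log K=a^T\pi+\lambda\epsilon$. So it suffices to check validity, which here reads

$$\Theta(w)=\mathrm{KL}(w\|u)-\lambda\|w-u\|_2^2\ge0 .$$

This is the known fact that the uniform vector minimizes the Potts free energy at the critical temperature (Ellis & Wang, 1990). We include a short derivation.

Up to a constant, $\Theta(w)=\sum_y(w_y\log w_y-\lambda w_y^2)$. The summand is strictly convex on $[0,\frac1{2\lambda}]$ and strictly concave beyond. At a minimizer, at most one coordinate therefore exceeds $\frac1{2\lambda}$, and all the others are equal. So a minimizer has one coordinate $t$ and $K-1$ equal coordinates, and there

$$\Theta(w)=\mathrm{kl}(t,1/K)-\phi(1/K)(t-1/K)^2 .$$

This is non-negative by the refined Pinsker inequality, which states that $\mathrm{kl}(t,s)\ge\phi(s)(t-s)^2$ for all $t\in[0,1]$ and $s\in(0,\frac12]$ (Hoeffding, 1963; Ordentlich & Weinberger, 2005).

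**Lower bound for general $r$.** Let $k=\min\{r,\lfloor\log_2K\rfloor\}$. Give the points of $\{-1,1\}^k$ equal weights and distinct labels. Put $\epsilon=k$, $\lambda=\frac12$ and $a_i=k\log2-k/2$. Then $a^T\pi+\lambda\epsilon=k\log2=V(\epsilon)$. Moreover,

$$\Theta(w)=\mathrm{KL}(w\|\pi)-\tfrac12|\bar x_w|^2\ge0,$$

by subadditivity of entropy and Pinsker's inequality in each coordinate. So $\kappa\ge k/2$. ∎

### A.5 Proof of Proposition 3.5

A function on $\Delta_N$ that is strongly convex in $\ell_1$ has range of order at least $\log N$, by a classical martingale argument (see Pisier, 1975). We need the sharp leading constant.

**Lemma A.2.** *There are numbers $C_N$ with $C_N/\log N\to1$ such that the following holds. Let $G:\Delta_N\to[0,\infty)$ be continuous, and suppose that*

$$G(\nu+\zeta)+G(\nu-\zeta)-2G(\nu)\ge\|\zeta\|_1^2\quad\text{whenever }\nu\pm\zeta\in\Delta_N. \tag{15}$$

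*Then $\max_jG(\mathbf e_j)\ge C_N$.*

*Proof.* Fix $\gamma\in(0,1)$, and let $F(\nu)=\gamma^{-1}\log\sum_j\nu_j^{1+\gamma}$. Let $\nu$ maximize $G-(1-\gamma)^3F$ over $\Delta_N$. We claim that $\max_j\nu_j>\gamma$.

Suppose not. Choose $s\in[-1,1]^N$ with $\sum_j\nu_js_j=0$ and with $|s_j|=1$ for all but at most one $j$. To do so, take $s_j=1$ before a median index of $\nu$ and $s_j=-1$ after it, and adjust the value at that index. Let $\zeta_j=\nu_js_j$. Then $\nu\pm t\zeta\in\Delta_N$ for $|t|\le1$, and $\|\zeta\|_1\ge1-\gamma$.

With probability weights $\omega_j\propto\nu_j^{1+\gamma}$,

$$\frac{d^2}{dt^2}F(\nu+t\zeta)\Big|_{t=0}=(1+\gamma)\sum_j\omega_js_j^2-\frac{(1+\gamma)^2}{\gamma}\Big(\sum_j\omega_js_j\Big)^2\le1+\gamma .$$

By (15), the second difference of $G-(1-\gamma)^3F$ at $\nu$ with step $t\zeta$ is therefore at least

$$t^2\big[(1-\gamma)^2-(1-\gamma)^3(1+\gamma)\big]+o(t^2).$$

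This is positive for small $t$, which contradicts maximality and proves the claim.

The claim gives $F(\nu)\ge\frac{1+\gamma}\gamma\log\gamma$. At the uniform vector, $F=-\log N$ and $G\ge0$. Comparing $\nu$ with the uniform vector,

$$G(\nu)\ge(1-\gamma)^3\Big(\log N-\frac{1+\gamma}{\gamma}\log\frac1\gamma\Big).$$

The function $G$ is convex, so its maximum is at a vertex. Take $\gamma=(\log N)^{-1/2}$ for $N\ge3$, and $C_1=C_2=0$. ∎

The next lemma shows that, after discarding a few labels, such a function is large at every concentrated distribution. The random selection in its proof is a finite form of the disjointness argument of Rosenthal (1970).

**Lemma A.3.** *Let $1/\delta\ge2$ be an integer, and let $K$ be sufficiently large in terms of $\delta$. Let $G:\Delta_K\to[0,\infty)$ be continuous and satisfy (15). Then there is $B\subset[K]$ with $|B|\le\delta K$ such that*

$$G(p)\ge(1-\delta)(\log K)\Big(\sum_{y\notin B}p_y^2-7\delta\Big)\quad\text{for all }p\in\Delta_K. \tag{16}$$

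*Proof.* Suppose there is no such $B$. Let $N=\lfloor\delta^2K\rfloor$ and $B_1=\emptyset$. For $j=1,\dots,N$, choose $p^j$ that violates (16) for $B_j$, and put

$$S_j=\{y\notin B_j:p^j_y\ge\delta\},\qquad m_j=p^j(S_j),\qquad B_{j+1}=B_j\cup S_j .$$

Each step is possible because $|S_j|\le1/\delta$, so that $|B_j|\le\delta K$. The sets $S_j$ are disjoint. Since $\sum_{y\notin B_j}(p^j_y)^2\le m_j^2+\delta$,

$$G(p^j)<(1-\delta)(\log K)(m_j^2-6\delta). \tag{17}$$

At least $\delta N$ of the numbers $m_j$ lie in a common interval $[m,m+\delta]$. Select each of these indices independently with probability $\delta$. Given that $j$ is selected, the expected $p^j$-mass of the other selected sets $S_i$ is at most $\delta$. By Markov's inequality, this mass is at most $2\delta$ with probability at least $\frac12$. Hence there is a set $I$ of at least $\delta^2N/2$ of these indices such that

$$\sum_{i\in I\setminus\{j\}}p^j(S_i)\le2\delta\quad\text{for all }j\in I .$$

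For every $\alpha\in\mathbb R^I$, it follows that

$$\Big\|\sum_{j\in I}\alpha_jp^j\Big\|_1\ge\sum_{i\in I}\Big|\sum_{j\in I}\alpha_jp^j(S_i)\Big|\ge(m-2\delta)\|\alpha\|_1 .$$

If $m>2\delta$, Lemma A.2 applies to the function $\nu\mapsto(m-2\delta)^{-2}G(\sum_{j\in I}\nu_jp^j)$. For large $K$, we have $C_{|I|}\ge(1-\delta)\log K$. So some $j\in I$ satisfies

$$G(p^j)\ge(1-\delta)(\log K)(m-2\delta)_+^2 .$$

If $m\le2\delta$, the same inequality holds because $G\ge0$. But $(m-2\delta)_+^2\ge(m_j-3\delta)_+^2\ge m_j^2-6\delta$, which contradicts (17). ∎

*Proof of Proposition 3.5.* If $\sigma=0$, then $\Lambda=\infty$. Otherwise, rescale the loss so that $\sigma=4$. This does not change the SenSR solutions, and now $\Lambda^2=\kappa/2$.

Let $u$ be the uniform vector in $\Delta_K$, and let $G(p)=D(p,u)$. This function is continuous and non-negative, and (2) shows that it satisfies (15). Fix $\delta<1/64$ with $1/\delta$ an integer, and take $B$ from Lemma A.3.

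Let $P$ have one point of weight $1/K$ for each label $y$, placed at $\mathbf e_y$ if $y\notin B$ and at $0$ if $y\in B$. These $K$ points embed isometrically in $\mathcal X$ because $r\ge K-1$. Here $p_w=w$ and $v(w)=\sum_{y\notin B}(w_y-w_y^2)$.

Every pooling has $\mathbb EH(w)=H(u)-\mathbb EG(w)$. If its cost is at most $\epsilon$, then $\mathbb E\sum_{y\notin B}w_y^2\ge1-\delta-\epsilon$. By (16),

$$V(\epsilon)\le H(u)-(1-\delta)(1-8\delta-\epsilon)\log K .$$

The constant pooling gives $V(1)\ge H(u)$. Take $\epsilon=1-\sqrt\delta$, and let $\lambda$ be the multiplier of an optimal pair. By Lemma A.1(b),

$$\lambda\sqrt\delta\ge V(1)-V(\epsilon)\ge(1-\delta)(\sqrt\delta-8\delta)\log K .$$

Hence

$$\kappa\ge\lambda\epsilon\ge(1-\delta)(1-8\sqrt\delta)(1-\sqrt\delta)\log K$$

for all $K$ above a threshold that depends only on $\delta$. Since $\delta$ can be arbitrarily small, the proposition follows. ∎
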